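# The continuum-armed bandit problem when the mean reward is chosen after the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit problem with an $\alpha$-Hölder mean reward on $[0,1]^d$ when the supremum over mean rewards is taken inside the probability. The mean reward may thus be chosen by an opponent who knows all of the noise and the controller's random seed. Let $a=\alpha/(2\alpha+d)$. If the noise may depend on the arm, the optimal rate for the learning loss per unit time is $(\log n/n)^a$. If the noise is one sequence added to whichever arm is played, the logarithm can be removed: the optimal rate is $n^{-a}$ in every $L^p$, as against an opponent who knows nothing, and $(\log\log n/n)^a$ almost surely. The main tool is a procedure that orders the arms so that a nearly best one occupies a position independent of the mean reward, without finding out which arm this is.

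**Key words.** bandit problems, continuous arms, learning loss, uniform rates, secret sharing

**AMS subject classifications.** 93E35, 62L05, 62G20, 60F15

## 1. Introduction

This paper is about the continuum-armed bandit problem under the requirement that one realization of the noise serve all mean rewards $m$ at once. Both the problem and the requirement come from Agrawal [1]. For $\alpha$-Hölder functions on an interval, his estimate $U_n^*$ of the best arm satisfies
$$\sup_m\,\bigl(m^*-m(U_n^*)\bigr)=O\bigl((\log n/n)^{\alpha/(2\alpha+1)}\bigr)\quad\text{a.s. and in }L^p \tag{1}$$
[1, Cor. 3.4]. Here $m^*=\max m$, and the supremum is *inside* the probability. The proof of his bound $n^{(2\alpha+1)/(3\alpha+1)+o(1)}$ on the learning loss (regret) $L_n$ is uniform in the same way.

Later work lowered the exponent, but stated its guarantees for one $m$ at a time. Kleinberg [11] found the optimal exponent. Refinements and extensions are due to Auer, Ortner, and Szepesvári [3], to Kleinberg, Slivkins, and Upfal [12], and to Bubeck, Munos, Stoltz, and Szepesvári [5]. The best bound in dimension $d$ is
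$$\sup_m E L_n=O(n^{1-a}),\qquad a:=\frac{\alpha}{2\alpha+d}. \tag{2}$$
It is obtained by running the MOSS policy of Audibert and Bubeck [2] on a grid; see [10], [14].¹ We ask whether (2) remains true when the supremum is put back inside the expectation. We know of no earlier treatment of this question.

There is a plain reason to expect a negative answer. If $K$ arms are sampled $N$ times each, the average noise on one of them is of order $-\sqrt{(\log K)/N}$, and the opponent can put the maximum there. Randomizing the schedule does not help, since the opponent sees the seed. We show that this obstruction is real when different arms may receive independent noise. In that case no adaptive scheme improves on (1).

The obstruction disappears in the usual regression model $Y_t=m(U_t)+W_t$, where the noise is common to all arms. There we obtain
$$E\sup_m L_n=O(n^{1-a}).$$
The table gives the optimal uniform rates. Each entry applies both to $m^*-m(U_n^*)$ and to $L_n/n$ (Corollaries 3.4 and 5.2, Theorem 6.1).

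| | in $L^p$, $1\le p<\infty$ | almost surely |
|---|---|---|
| arbitrary noise | $(\log n/n)^a$ | $(\log n/n)^a$ |
| common noise | $n^{-a}$ | $(\log\log n/n)^a$ |

The upper bounds in the first row follow from elimination and a union bound. The second row rests on Theorem 4.5. That theorem lets the controller use a few observations per arm to arrange the arms so that a nearly best one is tested at times which do not depend on $m$. The opponent still decides which arm is best, but no longer decides which noise it meets.

Several ingredients are borrowed. The halving step is the median elimination of Even-Dar, Mannor, and Mansour [8]. The starting point of §4 is the modular-sum strategy for hat guessing games [7]. That section also uses additive secret sharing, Gilboa's bitwise multiplication [9], a local reduction of shares similar to the truncation of Mohassel and Zhang [13], and random Fourier features [16]. Its way of computing through unknown masks recalls Ben-Or and Cleve [4] and catalytic computation [6].

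We formulate the problem in §2. The learning schemes are constructed in §3, using the placement theorem, which is proved in §4. Their learning loss is bounded in §5, and §6 gives the lower bounds.

¹ A lower bound with a logarithm, for sequential designs and with the supremum outside, is stated in [15]. For $\alpha\le1$ it is incompatible with (2), and we do not use it. See [14] on an earlier claim of this kind.

## 2. The problem

Let $\mathcal U=[0,1]^d$ with the maximum norm. Fix $0<\alpha\le1$ and $L,\delta>0$. Let $\mathcal H$ be the class of functions $m:\mathcal U\to\mathbb R$ such that
$$|m(u)-m(u')|\le L|u-u'|^\alpha\quad\text{whenever }|u-u'|\le\delta .$$
The *gap* of a control $u$ is $\Delta(u):=m^*-m(u)$. All gaps are at most a constant $D=D(\alpha,L,\delta)$.

The noise is a sequence of independent, jointly measurable random functions $W_1(\cdot),W_2(\cdot),\dots$ on $\mathcal U$. The control $U_t$ earns the reward
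$$Y_t=m(U_t)+W_t(U_t).$$
As in [1], we assume that for some $\sigma,s_0>0$,
$$E\exp(sW_t(u))\le\exp(\sigma^2s^2/2)\qquad\text{for all }|s|\le s_0,\ u\in\mathcal U,\ t\ge1. \tag{3}$$
We call the noise *common* if $W_t(u)=W_t$ does not depend on $u$.

A scheme chooses $U_n$ as a Borel function of $Y_1,\dots,Y_{n-1}$ and of a random seed independent of the noise. After seeing $Y_n$ it also names an estimate $U_n^*$. We run the scheme for every $m\in\mathcal H$ with the same noise and the same seed, and put
$$\bar e_n:=\sup_{m\in\mathcal H}\Delta(U_n^*),\qquad \bar L_n:=\sup_{m\in\mathcal H}L_n,\qquad\text{where } L_n:=\sum_{t=1}^n\Delta(U_t).$$
Such suprema will always be bounded by genuine random variables, so their measurability plays no role.

Constants $C,c>0$ may change from line to line. They depend only on $\alpha,d,L,\delta,\sigma,s_0$ unless we say otherwise. Our schemes use only $\alpha$ and $d$.

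We need two moment bounds, both proved in the appendix. Let $S_k$ be the partial sums of independent variables satisfying (3), and let $p\ge1$. Then
$$\|S_n\|_p\le C(\sqrt{np}+p), \tag{4}$$
$$\Bigl\|\sup_{k\ge1}\frac{(|S_k|-A)^+}{k}\Bigr\|_p\le\frac{Cp}{A}\qquad\text{if }A\ge p^2. \tag{5}$$

## 3. The learning scheme

We construct two schemes: S (screening) for arbitrary noise and P (placement) for common noise. Both run in stages $i=i_0,i_0+1,\dots$, where $i_0$ is a large constant depending on $\alpha$ and $d$. In stage $i$ put
$$\epsilon=\epsilon_i:=2^{-\alpha i},\qquad h:=id,\qquad K:=2^h .$$

The stage works on a list of $K$ entries. Initially these are the points of the grid $G_i:=\{0,2^{-i},\dots,1-2^{-i}\}^d$. The least gap $g_0$ on this grid is at most $C\epsilon$.

The stage outputs a grid point, and $U_n^*$ is the output of the last completed stage (arbitrary before there is one). The grids are nested, so the output of stage $i-1$ is an entry of the initial list of stage $i$. We call it the *incumbent*. In the first stage any entry will do. Let $\Gamma_i$ be the supremum over $m\in\mathcal H$ of the gap of the output of stage $i$.

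Every step below occupies a deterministic set of times. The length of stage $i$ will be $T_i\asymp\ell_iK\epsilon^{-2}$, where $\ell_i$ is $1$, $\log i$, or $i$. Hence, if time $n$ falls in a stage $i>i_0$,
$$n\asymp T_i,\qquad i\asymp\log n,\qquad \epsilon_i\asymp(\ell_i/n)^a. \tag{6}$$

Both schemes begin each stage by *screening* the list, with thresholds $\lambda_0,\dots,\lambda_{k_1}$. In phase $k=0,\dots,k_1$, each entry is played for a block of $i4^k$ consecutive times. Every entry whose average reward is more than $2\lambda_k$ below the largest average is then overwritten by a control that achieved the largest average. The list keeps its length.

Let $X_k$ be the largest absolute value of a block average of $W_t(u)$, over the $K$ blocks of phase $k$ and all $u\in G_i$. It does not depend on $m$. By (4),
$$\|X_k\|_i\le K^{2/i}\,C2^{-k}\le C2^{-k}. \tag{7}$$
Put $R_k:=(X_k-\lambda_k)^+$ and $R:=\sum_kR_k$.

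**Lemma 3.1.** *Phase $k$ increases the gap of no entry by more than $2R_k$. After phase $k$, every entry has gap at most $g_0+4\lambda_k+2R$.*

*Proof.* If $u'$ overwrites $u$, then $m(u')+X_k>m(u)-X_k+2\lambda_k$. This gives the first claim. Consequently the least gap $g$ before phase $k$ is at most $g_0+2\sum_{k'<k}R_{k'}$.

Every control present after phase $k$ had a block average of at least $m^*-g-X_k-2\lambda_k$. Its gap is therefore at most $g+2X_k+2\lambda_k\le g+4\lambda_k+2R_k$. □

**Scheme S.** Screen with $k_1=\lceil\alpha i\rceil$ and $\lambda_k=3^{k_1-k}2^{-k_1}$, and output the first entry. Here $\ell_i=i$.

**Theorem 3.2.** *For scheme S and arbitrary noise, $\|R\|_{i/3}\le C\epsilon_i$ and $\|\Gamma_i\|_{i/3}\le C\epsilon_i$.*

*Proof.* We have $R_k\le X_k^3/\lambda_k^2$. So (7) gives $\|R_k\|_{i/3}\le C2^{-k_1}(8/9)^{k_1-k}$. Sum over $k$ and apply Lemma 3.1. □

**Scheme P.** Let $\ell=\ell_i$ be either $1$ for all $i$ or $\log i$ for all $i$. Put $N:=\lceil\ell\epsilon^{-2}\rceil$ and $q:=\lceil2^{\sqrt i}\rceil$. We take $i_0\ge4$ so large that, for $i\ge i_0$, we have $i^2\epsilon\le1$ and $q\ge\max\{q_0,id,2i\}$. Here $q_0$ is the constant of Theorem 4.5.

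*Step 1.* Screen with $k_1=\lfloor\log_2(1/(i^2\epsilon))\rfloor$ and $\lambda_k=i2^{-k}$. Let $v$ be the control now occupying the incumbent's entry. Put $\rho:=4\lambda_{k_1}\in[4i^3\epsilon,8i^3\epsilon]$.

*Step 2.* Play $v$ a total of $KN$ times. Let $\theta$ be the average reward.

*Step 3.* Perform rounds $r=0,\dots,h-1$. Round $r$ starts with a list $u_1,\dots,u_{K_r}$ and uses
$$K_r:=2^{-r}K,\qquad N_r:=(r+1)^4N,\qquad \eta_r:=\epsilon/(r+1)^2 .$$

- (a) Reorder the list by the protocol of Theorem 4.5, applied to $x_j:=(m(u_j)-m(v))/\rho$, with $u_0:=v$. To query index $j$, play $u_j$, then play $v$, and divide the difference of the two rewards by $\rho$.
- (b) In the new order, give each entry a block of $N_r$ times. Play the entry until the sum of $Y_t-\theta$ within the block drops below $-N_r\eta_r$. If this never happens, the *score* of the entry is its average reward. If it happens, overwrite the entry by $v$, play $v$ for the rest of the block, and assign the score $\theta$.
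- (c) Keep the $K_r/2$ entries with the highest scores.

The output is the last remaining entry. Step 3(a) takes at most $4Kq^{c_0}\le CK/\epsilon$ times in all, where $c_0$ is the constant of Theorem 4.5. Also $\sum_rK_rN_r\le CKN$. Hence $T_i\asymp KN$, as required.

**Theorem 3.3.** *For scheme P and common noise,*
$$\|\Gamma_i\|_p\le C(1+p/\ell_i)\,\epsilon_i\qquad\text{for }1\le p\le\log i .$$

*Proof.* Let $\Omega_1$ be the event that $R=0$ and that $|W_t|\le2^i$ throughout the stage. By (7), (3), and Markov's inequality, $P(\Omega_1^c)\le(C/i)^i$. Since $(C/i)^{i/\log i}\le2^{-i}$ for large $i$,
$$P(\Omega_1^c)^{1/p}\le C\epsilon. \tag{8}$$

On $\Omega_1$, Lemma 3.1 shows that all controls left after Step 1 have gaps in $[g_0,g_0+\rho]$. Hence $|x_j|\le1$ in every round. Because the noise is common, a query of $j$ begun at time $t$ returns
$$x_j+(W_t-W_{t+1})/\rho .$$
The second term depends on neither $j$ nor $m$. On $\Omega_1$ its absolute value is at most $2^{2i}\le2^q$.

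Theorem 4.5 therefore supplies, for each round $r$, a position $\beta_r$ and an exceptional event. Both are determined by the seed and by the noise in Step 3(a) of that round. (If that noise violates the bound $2^q$, take $\beta_r=1$ and no exceptional event.)

Let $\Omega_2\subset\Omega_1$ be the event that in addition no exceptional event occurs. On $\Omega_2$, for every $m$ and $r$, the mean of the entry in position $\beta_r$ is within $\rho/q$ of the largest mean in the list. Also $P(\Omega_1\setminus\Omega_2)\le h/q$, so
$$\rho\,P(\Omega_1\setminus\Omega_2)^{1/p}\le8i^3\epsilon\,(h/q)^{1/\log i}\le C\epsilon. \tag{9}$$

Let $S_k$ be the partial sums of the noise in the $b$th block of round $r$. Define $Z_{r,b}:=\max_{1\le k\le N_r}(|S_k|-N_r\eta_r)^+/k$, so that
$$|S_k|\le N_r\eta_r+kZ_{r,b},\qquad 0\le k\le N_r. \tag{10}$$
Let $\bar Z_r$ be the average of $Z_{r,b}$ over $b$, and let $\xi:=\theta-m(v)$. None of these variables depends on $m$. Since $N_r\eta_r\ge\ell/\eta_r\ge p^2$, bounds (5) and (4) give
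$$\|Z_{r,b}\|_p\le C\eta_r\,p/\ell,\qquad \|\xi\|_p\le C\epsilon\sqrt{p/(K\ell)}. \tag{11}$$
The first bound also holds for $\bar Z_r$. It holds for $Z_{r,\beta_r}$ as well, because $\beta_r$ is independent of the noise in the blocks of round $r$. This is the step that avoids a maximum over $b$.

Fix $m$ and $r$. Let $u_b$ and $u_b'$ be the controls in position $b$ before and after Step 3(b), and let $s_b$ be the score. We claim that
$$s_b\ge m(u_b)-\eta_r-Z_{r,b},\qquad m(u_b')\ge s_b-\eta_r-Z_{r,b}-|\xi|. \tag{12}$$
If the entry is not overwritten, both inequalities follow from (10) with $k=N_r$. If it is overwritten after $k$ plays, then $k(m(u_b)-\theta)+S_k<-N_r\eta_r$. By (10) this gives $s_b=\theta>m(u_b)-Z_{r,b}$. Also $m(u_b')=\theta-\xi$. This proves (12).

Either position $\beta_r$ is kept, or all $K_r/2$ kept positions have score at least $s_{\beta_r}$. In the second case one of them has $Z_{r,b}\le2\bar Z_r$. In both cases (12) shows that, on $\Omega_2$, round $r$ increases the least gap in the list by at most
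$$\rho/q+2\eta_r+2Z_{r,\beta_r}+2\bar Z_r+|\xi| .$$
This bound does not involve $m$. Therefore
$$\Gamma_i\le C\epsilon+D\,1_{\Omega_1^c}+\rho\,1_{\Omega_1\setminus\Omega_2}+\frac{h\rho}{q}+h|\xi|+2\sum_{r<h}\bigl(\eta_r+Z_{r,\beta_r}+\bar Z_r\bigr).$$
Now use (8), (9), and (11), together with $h\rho/q\le C\epsilon$, $h\le2\sqrt K$, and $\sum_r\eta_r\le2\epsilon$. □

**Corollary 3.4.**

(i) *For arbitrary noise, scheme S has $\bar e_n=O((\log n/n)^a)$ a.s. and in every $L^p$, $p<\infty$.*

(ii) *For common noise, scheme P with $\ell_i=1$ has $\bar e_n=O(n^{-a})$ in every $L^p$, $p<\infty$.*

(iii) *For common noise, scheme P with $\ell_i=\log i$ has $\bar e_n=O((\log\log n/n)^a)$ a.s.*

*Proof.* The $L^p$ statements follow from Theorems 3.2 and 3.3 and from (6). For the almost sure statements, Markov's inequality gives $P(\Gamma_i>e^2\|\Gamma_i\|_p)\le e^{-2p}$. Take $p=i/3$ in (i) and $p=\log(i-1)$ in (iii), and apply the Borel–Cantelli lemma. □

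## 4. Placing the best arm without finding it

This section is independent of the preceding ones. Fix an integer $q\ge2$. There is an unknown vector $x\in[-1,1]^K$, and we put $x_0:=0$. The $t$th *query* names an index $j\in\{0,\dots,K\}$ and returns $x_j+V_t$. The $V_t$ are arbitrary unknown numbers with $|V_t|\le2^q$. The controller also has a seed $\zeta$, which is a sequence of independent uniform variables on $[0,1)$. Probabilities in this section refer to $\zeta$, with $V$ fixed.

A special case shows what is wanted. Suppose that $x_{j^*}=1$ and all other coordinates vanish. Query $1,\dots,K$, obtaining $y_1,\dots,y_K$, and put index $j$ in position $\sum_kk\lfloor y_k\rfloor-j$ modulo $K$. Then $j^*$ lands in position $\sum_kk\lfloor V_k\rfloor$, whatever $j^*$ is. The controller need not know $j^*$ or this position. To handle all $x\in[-1,1]^K$ we need nonlinear functions of $x$, and we obtain them by querying adaptively.

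A *protocol* takes an input, makes a fixed number of queries, and computes an output $A$ from the input, the answers, and the seed. It *shares $f$ to within $\eta$* if there is a function $B=B(V,\zeta)$, **depending on neither $x$ nor the input**, such that
$$|A-B-f|\le\eta$$
for all $x$ and all admissible inputs. The number $B$ appears only in the analysis. We sometimes allow an *exceptional event*. It too must be determined by $(V,\zeta)$ alone.

Since $B$ does not depend on the input, the input to one protocol may be computed from the answers in earlier ones. Every call uses new queries and new seed variables. On an inadmissible input, a protocol makes its usual number of queries and outputs $0$. Each lemma below may also be applied with a larger integer in place of $q$.

**Lemma 4.1.** *For each integer $k\ge1$ there is a protocol with $4k$ queries which, given an index $j$ and a real $c$ with $|c|<2^k$, shares $cx_j$ to within $2^{-k}$. Its output satisfies $|A|\le2^{k+q+2}$.*

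*Proof.* Round $c$ toward zero to $\tilde c=\sum_{r=-k}^{k-1}2^r(b_r-b_r')$, with $b_r,b_r'\in\{0,1\}$. For each $r$, query the indices $b_rj$ and $b_r'j$. Call the answers $y_r,y_r'$ and their noise terms $w_r,w_r'$. Put
$$A:=\sum_r2^r(y_r-y_r'),\qquad B:=\sum_r2^r(w_r-w_r').$$
Then $A-B=\tilde cx_j$ and $|B|\le2^{k+q+1}$. □

**Lemma 4.2.** *There is a protocol with $O(q^3)$ queries which, given an index $j$ and a complex polynomial $\varphi$ of degree at most $q$ with $|\varphi|\le2^q$ on $[-1,1]$, shares $\varphi(x_j)$ to within $2^{-q}$.*

*Proof.* By treating real and imaginary parts separately, it suffices to share a real $\varphi$ to within $2^{-q-1}$. Query $j$ once, obtaining $y=x_j+w$. The controller can compute the coefficients in
$$\varphi(y-z)=\sum_{r=0}^qc_rz^{q-r},$$
and $\varphi(x_j)$ is the value of this polynomial at $z=w$.

The Chebyshev coefficients of $\varphi$ are at most $2^{q+1}$ in absolute value. The absolute values of the coefficients of the $r$th Chebyshev polynomial sum to at most $3^r$. Hence
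$$|c_r|\le2^q3^{q+1}(|y|+1)^q<2^{4q^2}.$$

We now follow Horner's rule. Put $k_r:=4q^2+r(q+3)$, $A_0:=c_0$, and $B_0:=0$. Given $A_r$ and $B_r$ with $|A_r|<2^{k_r}$, apply Lemma 4.1 with $k=k_r$ and $c=A_r$. Call the resulting pair $A',B'$, and set
$$A_{r+1}:=yA_r-A'+c_{r+1},\qquad B_{r+1}:=wB_r-B' .$$
The controller can compute $A_{r+1}$, and $B_{r+1}$ is a fixed function of $V$. Moreover $|A_{r+1}|\le(5\cdot2^q+2)2^{k_r}<2^{k_{r+1}}$, and
$$A_{r+1}-B_{r+1}=w(A_r-B_r)+c_{r+1}+\bigl[A_rx_j-(A'-B')\bigr].$$
The bracket is at most $2^{-4q^2}$ in absolute value, and $|w|\le2^q$. So $|A_q-B_q-\varphi(x_j)|\le2^{q^2}2^{-4q^2}\le2^{-q-1}$. The number of queries is $1+\sum_{r<q}4k_r=O(q^3)$. □

The next lemma handles a function of many coordinates at a cost linear in their number.

**Lemma 4.3.** *Let $n\le2^q$. There is a protocol with $O(nq^6)$ queries with the following property. Given indices $j_1,\dots,j_n$ and real polynomials $\varphi_1,\dots,\varphi_n$ of degree at most $q$ with $|\varphi_s|\le q$ on $[-1,1]$, it shares*
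$$\cos\bigl(\varphi_1(x_{j_1})+\dots+\varphi_n(x_{j_n})\bigr)$$
*to within $2^{-q}$, off an exceptional event of probability at most $2^{-q}$.*

*Proof.* Put $z_s:=\varphi_s(x_{j_s})$, $\eta:=2^{-8q}$, and $M:=2^{4q}$. We make $2n$ calls to Lemma 4.2, with $8q^2$ in place of $q$.

The first $n$ calls give real numbers $A_s^\circ,B_s^\circ$ with $|A_s^\circ-B_s^\circ-z_s|\le\eta$. Put $g_s:=\exp(-\mathrm iB_s^\circ)$, which is a function of $V$ alone.

Let $\tau$ be the Taylor polynomial of $e^{\mathrm iz}$ of degree $8q-1$. Its error on $[-q,q]$ is at most $q^{8q}/(8q)!\le\eta$. Suppose that the controller holds a complex number $c$ with $|c|\le2M$. The polynomial $c\exp(-\mathrm iA_s^\circ)\,\tau(\varphi_s(\cdot))$ has degree at most $8q^2$ and is bounded by $4M$ on $[-1,1]$. Its value at $x_{j_s}$ is within $4M\eta$ of $cg_s$. So one further call yields $A',B'$ with
$$|A'-B'-cg_s|\le5M\eta. \tag{13}$$

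Put $A_0:=\exp(\mathrm i\sum_sA_s^\circ)$, $B_0:=0$, and $\Pi_s:=A_0g_1\cdots g_s$. Note that $|\Pi_s|=1$. We construct $A_s$, known to the controller, and $B_s$, a function of $(V,\zeta)$, such that off the exceptional event
$$|A_s|\le2M,\qquad |A_s-B_s-\Pi_s|\le5sM\eta. \tag{14}$$

Given $A_{s-1}$ and $B_{s-1}$, use (13) with $c=A_{s-1}$, and put $B'':=B'+B_{s-1}g_s$. Then $|A'-B''-\Pi_s|\le5sM\eta\le1$. In particular $|A'-B''|\le2$.

It remains to make $A'$ small. Take a new seed variable $\zeta_s$. Apply the map
$$w\mapsto w-M\lfloor w/M+\zeta_s\rfloor$$
to the real and imaginary parts of $A'$ and of $B''$, and call the results $A_s$ and $B_s$. Then $|A_s|\le2M$. Also $A_s-B_s=A'-B''$, unless the real or imaginary part $w$ of $B''$ has $w/M+\zeta_s$ within $2/M$ of an integer. That event is determined by $(V,\zeta)$ and has probability at most $8/M$. Thus (14) holds for all $s$, off an exceptional event of probability at most $8n/M\le2^{-q}$.

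Finally, $|\Pi_n-\exp(\mathrm i\sum_sz_s)|\le n\eta$ and $6nM\eta\le2^{-q}$. Take real parts. □

From now on $q\ge q_0$, where $q_0$ is a large absolute constant. The exponents in $q^{O(1)}$ are absolute.

**Lemma 4.4.** *Let $n\le2^q$. There is a protocol with $nq^{O(1)}$ queries which, given two sets $I,J$ of $n$ indices each, outputs a bit $A$. There is a bit $B=B(V,\zeta)$ such that, off an exceptional event of probability at most $q^{-2}$, the following holds for all $x,I,J$:*
$$A\ne B\ \text{ if }\ \max_Ix_j\ge\max_Jx_j+q^{-2},\qquad A=B\ \text{ if }\ \max_Jx_j\ge\max_Ix_j+q^{-2}.$$

*Proof.* Write $x_I,x_J$ for the two maxima. Put $\gamma:=1/(2q^2)$, $\kappa:=4q^2+1$, $H:=q^{10}$, and $t_k:=-1+(k-1)\gamma$ for $0\le k\le\kappa$. Thus $t_0+\gamma=-1$ and $t_\kappa=1$.

For $y\in[-1,1]$, let $\varphi_k(y)$ be $2H$ times the probability that the average of $q^6$ independent $\pm1$ variables with mean $y$ is at least $t_k+\gamma/2$. This is a polynomial of degree at most $q^6$ with values in $[0,2H]$. By Hoeffding's inequality,
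$$\varphi_k(y)\le2He^{-q^2/32}\le2^{-q}/H\ \text{ if }y\le t_k,\qquad \varphi_k(y)\ge H\ \text{ if }y\ge t_k+\gamma .$$
Put $z_k:=\sum_{j\in I}\varphi_k(x_j)$ and $z_k':=\sum_{j\in J}\varphi_k(x_j)$. Then
$$z_k\le1/H\ \text{ if }t_k\ge x_I,\qquad z_k\ge H\ \text{ if }t_k+\gamma\le x_I, \tag{15}$$
and likewise for $z_k'$ and $x_J$.

Let $\psi(z):=\int_0^1\cos(\omega z)\,d\omega=(\sin z)/z$. This function is 1-Lipschitz, $\psi(0)=1$, and $|\psi(z)|\le1/z$ for $z>0$. Define
$$f:=\sum_{k=0}^{\kappa-1}\bigl[\psi(z_{k+1}+z_k')-\psi(z_k+z_k')\bigr].$$

Suppose that $x_J\ge x_I+2\gamma$. If $t_k\ge x_I$, then $z_k,z_{k+1}\le1/H$. Otherwise $z_k'\ge H$. In both cases the $k$th term is at most $2/H$ in absolute value. So $|f|\le2\kappa/H$.

Suppose that $x_I\ge x_J+2\gamma$. If $t_k\ge x_J$, then $z_k'\le1/H$. Otherwise $z_k,z_{k+1}\ge H$. In both cases the $k$th term is within $4/H$ of $\psi(z_{k+1})-\psi(z_k)$. These differences telescope, and (15) gives $z_\kappa\le1/H$ and $z_0\ge H$. So $|f-1|\le(4\kappa+2)/H$.

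We next share $f$. All arguments of $\psi$ in $f$ lie in $[0,2^{q+2}H]$. There exist $\omega_1,\dots,\omega_{H^3}\in[0,1]$ such that the average of the functions $\cos(\omega_rz)$ is within $3/H$ of $\psi(z)$ on this interval. Indeed, choose the $\omega_r$ independently and uniformly. At a given multiple of $1/H$, the error exceeds $1/H$ with probability at most $2e^{-H/2}$. A union bound and the Lipschitz property give the claim. Fix one such choice.

Then $f$ is within $6\kappa/H$ of a fixed linear combination of $2\kappa H^3$ cosines, with total absolute weight $2\kappa$. Lemma 4.3, with $2H$ in place of $q$, shares each cosine. Form the same combination of the shares, and call the results $A'$ and $B'$. Off an exceptional event of probability at most $2\kappa H^32^{-2H}$, the difference $A'-B'$ is within $q^{-3}$ of $0$ when $x_J\ge x_I+q^{-2}$. It is within $q^{-3}$ of $1$ when $x_I\ge x_J+q^{-2}$.

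With a new seed variable $\zeta'$, let $A$ and $B$ be the parities of $\lfloor A'+\zeta'\rfloor$ and $\lfloor B'+\zeta'\rfloor$. The conclusion follows unless $B'+\zeta'$ is within $q^{-3}$ of an integer. This further exceptional event has probability $2q^{-3}$. □

**Theorem 4.5.** *There are absolute constants $q_0,c_0$ with the following property. Let $q\ge q_0$ and $K=2^h$ with $h\le q$. There is a protocol with at most $Kq^{c_0}$ queries that outputs a permutation $\pi$ of $\{1,\dots,K\}$. There is a position $\beta=\beta(V,\zeta)$ such that, off an exceptional event of probability at most $1/q$,*
$$x_{\pi(\beta)}\ge\max_{1\le j\le K}x_j-1/q\qquad\text{for all }x\in[-1,1]^K .$$

*Proof.* Start with index $j$ in position $j$. Visit all dyadic intervals of at least two positions, in a fixed order with longer intervals first. At each interval apply Lemma 4.4, with $I$ and $J$ the indices currently in its left and right halves. Exchange the contents of the two halves if $A=0$. Let $\pi(b)$ be the index finally in position $b$. Each of the $h$ levels uses $Kq^{O(1)}$ queries.

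Each interval has its own bit $B$, a function of $(V,\zeta)$. Its *designated half* is the left half if $B=0$ and the right half if $B=1$. Suppose that its exceptional event does not occur. If the two maxima differ by at least $q^{-2}$, then checking the four cases in Lemma 4.4 shows that the larger one ends in the designated half. In every case, therefore, the maximum over the designated half is afterward within $q^{-2}$ of the maximum over the interval.

Define $\beta$ by starting from $\{1,\dots,K\}$ and passing $h$ times to the designated half. Only the $h$ intervals on this path affect $\pi(\beta)$. Each of them is determined by $V$ and the seed variables of earlier levels, so its exceptional event has conditional probability at most $q^{-2}$. The total exceptional probability and the total loss in the maximum are both at most $hq^{-2}\le1/q$. □

## 5. The adaptive control scheme

The schemes of §3 can be used for control as they stand. Screening stops playing poor controls early, and Step 3(b) returns to $v$ as soon as an entry has used up its allowance. Let $\Lambda_i$ be the supremum over $m\in\mathcal H$ of the learning loss incurred in stage $i$.

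**Theorem 5.1.** *For scheme S and arbitrary noise, $\|\Lambda_i\|_{i/3}\le CT_i\epsilon_i$. For scheme P, common noise, and $i>i_0$,*
$$\|\Lambda_i\|_p\le C(1+p/\ell_i)\,T_i\epsilon_i\qquad\text{for }1\le p\le\log(i-1).$$

*Proof.* By Lemma 3.1, screening costs at most
$$DKi+\sum_{k=1}^{k_1}Ki4^k\,(C\epsilon+4\lambda_{k-1}+2R). \tag{16}$$
For scheme S we have $\sum_k4^k\lambda_{k-1}\le C/\epsilon$. So (16) is at most $CT_i(\epsilon+R)$, and Theorem 3.2 applies.

For scheme P, the loss off $\Omega_1$ is at most $DT_i$. By (8) this contributes at most $CT_i\epsilon$ to the norm.

On $\Omega_1$ we have $R=0$. Since $i^22^{k_1}\le1/\epsilon$, the bound (16) is at most $CK/\epsilon\le CT_i\epsilon$. Step 3(a) costs at most $D$ times its length, which is again at most $CK/\epsilon$. Lemma 3.1 gives $\Delta(v)\le\Gamma_{i-1}$, so Step 2 costs at most $KN\Gamma_{i-1}$.

Now consider block $b$ of round $r$, and suppose that its entry $u$ is played $\tau$ times. The sum of $Y_t-\theta$ had not dropped below $-N_r\eta_r$ after $\tau-1$ plays. So, by (10),
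$$(\tau-1)(\theta-m(u))\le N_r\eta_r+S_{\tau-1}\le N_r(2\eta_r+Z_{r,b}).$$
The loss in the block is therefore
$$N_r\Delta(v)+\tau\,(m(v)-m(u))\le N_r\bigl(\Gamma_{i-1}+|\xi|+2\eta_r+Z_{r,b}\bigr)+D .$$
The right side does not involve $m$. There are at most $2K$ blocks, and their total length is at most $T_i$. Sum over them, and use (11) and Theorem 3.3 for stage $i-1$. □

**Corollary 5.2.** *All three statements of Corollary 3.4 hold with $\bar L_n/n$ in place of $\bar e_n$. In particular, for common noise, scheme P with $\ell_i=1$ satisfies*
$$E\sup_{m\in\mathcal H}L_n\le C\,n^{(\alpha+d)/(2\alpha+d)}\qquad\text{for all }n\ge1 .$$

*Proof.* If $n$ falls in stage $i$, then $\bar L_n\le\sum_{j\le i}\Lambda_j$. The numbers $T_j\epsilon_j$ grow geometrically, so $\sum_{j\le i}T_j\epsilon_j\le Cn\epsilon_i$. For fixed $p$, the finitely many stages not covered by Theorem 5.1 cost a constant. With (6) this gives the $L^p$ statements.

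For scheme S, and for scheme P with $\ell_i=\log i$, the Borel–Cantelli argument of Corollary 3.4 shows that almost surely $\Lambda_j\le CT_j\epsilon_j$ for all large $j$. This gives the almost sure statements. □

The method also applies to finitely many arms.

**Corollary 5.3.** *Consider $K\ge2$ arms with means $\mu\in[0,1]^K$ and common noise. For every $0<\eta\le1$ there is a scheme with*
$$E\sup_\mu L_n\le C(\eta,\sigma,s_0)\bigl(\sqrt{Kn}+K^{1+\eta}\bigr)\qquad\text{for all }n\ge1 .$$

*Proof.* Repeat arms so that $K=2^h$. The proofs of Theorems 3.3 and 5.1 use only three facts about the initial list: $h\le id$, $g_0\le C\epsilon$, and the list contains the incumbent.

Run scheme P with $\alpha=\eta/2$, $d=1$, and $\ell_i=1$. Use the $K$ arms as the initial list of every stage, and start from stage $\max\{h,i_0\}$. The first stage has length $O(K^{1+\eta})$. Each later stage has $E\Lambda_i\le CT_i\epsilon_i\le C\sqrt{KT_i}$, and the lengths $T_i$ grow geometrically. □

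## 6. Lower bounds

We compare two models, in both of which every $W_t(u)$ is standard normal. In the first the noise is common. In the second, $W_t(\cdot)$ is constant on each cell of the partition of $\mathcal U$ into dyadic cubes of side $2^{-t}$, and its values on different cells are independent. For each fixed $m$, the observed process has the same law in the two models. Put $e_n:=\min\{\bar e_n,\bar L_n/n\}$.

**Theorem 6.1.** *The following hold for every scheme.*

(i) *In the first model, $\liminf_n n^aEe_n>0$, and $\limsup_n e_n/(\log\log n/n)^a>0$ a.s.*

(ii) *In the second model, for every $M>2$ there is $c_M>0$ such that*
$$\liminf_nP\bigl(e_n\ge c_M(\log n/n)^a\bigr)\ge1-1/M .$$
*Hence $\liminf_nEe_n/(\log n/n)^a>0$, and $\limsup_ne_n/(\log n/n)^a>0$ a.s.*

The $L^1$ rate in (i) is the known minimax lower bound (cf. [11], [5]). We include it because it comes out of the same argument.

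*Proof.* Fix $M>2$. For large $n$ and $1\le\ell\le\log n$, let $i$ be the least integer such that $K:=2^{id}$ and $\epsilon:=L2^{-\alpha(i+1)}$ satisfy $Mn\epsilon^2/K\le\ell/8$. Then $\epsilon\ge2c_M(\ell/n)^a$ for some $c_M>0$. Also $K\ge n^{1/4}$, because $d/(2\alpha+d)\ge1/3$.

Let $I_1,\dots,I_K$ be the dyadic cubes of side $2^{-i}$, with centers $o_j$. The function
$$m_j(u):=(\epsilon-L|u-o_j|^\alpha)^+$$
belongs to $\mathcal H$ and vanishes off the interior of $I_j$. Write $U_t^j$ for the controls in the run with $m_j$.

Say that a run *neglects* $I_j$ if it visits $I_j$ at most $Mn/K$ times up to time $n$ and $U_n^*\notin I_j$. Let $F$ be the event that, for some $j$, the run with $m_j$ neglects $I_j$. On $F$ we have $e_n\ge\epsilon/2\ge c_M(\ell/n)^a$.

Put $\mu_t^j:=m_j(U_t^j)$ if $t$ is among the first $\lfloor Mn/K\rfloor$ visits of that run to $I_j$, and $\mu_t^j:=0$ otherwise. Define
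$$\Phi_j:=\prod_{t\le n}\exp\bigl(-\mu_t^jW_t(U_t^j)-(\mu_t^j)^2/2\bigr),\qquad \Phi:=\frac1K\sum_j\Phi_j .$$
Let $Q_j$ and $Q$ be the probability measures with densities $\Phi_j$ and $\Phi$ with respect to $P$. Since $\sum_t(\mu_t^j)^2\le\ell/8$,
$$E\Phi_j^2\le e^{\ell/8}. \tag{17}$$

Until its number of visits to $I_j$ exceeds $Mn/K$, the run with $m_j$ under $Q_j$ has the law of the run with $m=0$ under $P$. The latter run neglects all but at most $K/M+1$ cubes. Hence
$$Q(F)\ge1-1/M-1/K. \tag{18}$$

For (ii), take $\ell=\log n$. Let $j\ne k$, and consider the product of the $t$th factors of $\Phi_j$ and $\Phi_k$. If $t\ge i$ and $\mu_t^j\mu_t^k\ne0$, then $W_t(U_t^j)$ and $W_t(U_t^k)$ are independent given the past. So for $t\ge i$ the product has conditional mean $1$. For $t<i$ its conditional mean is at most $e^{\epsilon^2}$. With (17), this gives
$$\operatorname{Var}\Phi\le n^{1/8}/K+e^{i\epsilon^2}-1\to0 .$$
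Thus $P(F)\ge Q(F)-o(1)$, and (18) proves the first claim of (ii). The claim about $Ee_n$ is immediate. The almost sure claim follows from Fatou's lemma on letting $M\to\infty$.

For (i), the Cauchy–Schwarz inequality and (17) give
$$P(G)\ge e^{-\ell/8}Q(G)^2\qquad\text{for every event }G. \tag{19}$$
Taking $\ell=1$ and $G=F$ proves the first claim.

For the second claim, take $n=n_k:=k^k$ and $\ell=\log k\sim\log\log n_k$. Write $F_k$ for the event $F$. Let $\mathcal F_k$ be the $\sigma$-field generated by the seed and $W_1,\dots,W_{n_k}$, so that $F_k\in\mathcal F_k$.

On $\mathcal F_{k-1}$, the relative entropy of $Q_j$ with respect to $P$ is $\frac12E_{Q_j}\sum_{t\le n_{k-1}}(\mu_t^j)^2$. This is at most $\epsilon^2/2$ times the expected number of visits to $I_j$ up to time $n_{k-1}$ in the run with $m=0$. Its average over $j$ is therefore at most
$$n_{k-1}\epsilon^2/(2K)\le(\log k)/k .$$
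By Pinsker's inequality and convexity, the total variation distance between $Q$ and $P$ on $\mathcal F_{k-1}$ tends to $0$.

Suppose that $P(F_k\text{ infinitely often})<1-2/M$. Then for some $k_0$, all the events $G_k:=\bigcap_{k_0\le s<k}F_s^c\in\mathcal F_{k-1}$ have probability greater than $2/M$. By (18), $Q(G_k\cap F_k)\ge1/M-o(1)$. By (19), for large $k$,
$$P(G_k\cap F_k)\ge k^{-1/8}/(2M^2).$$
This is impossible, because the events $G_k\cap F_k$ are disjoint. So the limit superior in (i) is positive with probability at least $1-2/M$. Let $M\to\infty$. □

## 7. Concluding remarks

The rate (1) is optimal among all adaptive schemes as long as only the law of the noise at each control is specified. With common noise, it can be improved to the ordinary minimax rate. The two models of §6 cannot be distinguished by any single run. Consequently no argument that uses only the law of the observations for each fixed $m$ could prove the common-noise bounds.

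Scheme P is a proof of possibility. It relies on exact additivity of the noise and on high-precision arithmetic, and its constants are very large. We have not determined sharp constants of the kind found in [1] for the kernel estimator. We also do not know whether the logarithm can be removed for Bernoulli rewards generated from one sequence of uniform variables.

## Appendix: Proof of (4) and (5)

Chernoff's bound with $s=\min\{x/(n\sigma^2),s_0\}$ gives
$$P(|S_n|>x)\le2e^{-x^2/(2n\sigma^2)}+2e^{-s_0x/2}.$$
Integrating against $px^{p-1}\,dx$ gives (4).

For (5), let $Z$ denote the supremum, fix $x>0$, and put $s:=\min\{x/\sigma^2,s_0\}$. If $S_k>A+kx$ for some $k\ge1$, then $sS_k-k\sigma^2s^2/2>s(A+x/2)$. Apply the maximal inequality to the nonnegative supermartingales $\exp(\pm sS_k-k\sigma^2s^2/2)$. This gives
$$P(Z>x)\le2e^{-Ax/\sigma^2}+2e^{-s_0A}e^{-s_0x/2}.$$
Hence $\|Z\|_p\le Cp\,(A^{-1}+e^{-s_0A/p})$. Finally, $A\ge p^2$ gives $e^{-s_0A/p}\le e^{-s_0\sqrt A}\le C/A$. □
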